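\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Information-Theoretic Bounds for Integral Estimation\\ with Nearly Linear Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the integral of a function over $[-r,r]^d$ can be estimated from $T$ noisy values of variance $\sigma^2$. Adams, Barik and Honorio stated the lower bound $\Omega(2^dr^{d+1}\sqrt{d/T})$. For their class of functions, whose fourth derivative in each coordinate is bounded by $K$, we prove a lower bound with $d/\log d$ in place of $\sqrt d$. It holds for all adaptive randomized methods and all $T\le 2.003^d$. We also give a matching method: if $2^{d+1}\le T\le 2.003^d$ and $\sigma\ge d^aKr^4$ for a fixed $a>0$, the minimax error under Gaussian noise is
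\[
\Theta\left(\frac{2^dr^d\sigma}{\sqrt T}\left(1+\frac{d}{\log(2+\sigma/(Kr^4))}\right)\right).
\]
Analogous bounds hold for bounded second derivatives and $2\le T\le1.21^d$. Some restriction on $T$ is necessary, since for fourth derivatives the extra factor disappears from the noise term once $T\ge2\cdot4^d$.
\end{abstract}

\section{Introduction}

When the values of an integrand come from a simulation or a measurement, an integration method faces two sources of error. It sees the function at finitely many points, and what it sees there is noisy. Noise of variance $\sigma^2$ already costs order $2^dr^d\sigma/\sqrt T$ when a constant is integrated over $[-r,r]^d$ from $T$ values. We ask whether the same noise can cost more when the function is not constant and the dimension is large.

Adams, Barik and Honorio \cite{abh} stated a bound of this kind. Their main theorem gives the error $\Omega(2^dr^{d+1}\sqrt{d/T})$ for $\sigma\ge r/2$. They asked for function classes that yield stronger lower bounds, and for methods with tight rates when the fourth derivatives do not vanish. Their argument, however, does not establish the factor $\sqrt d$. It uses the functions $\frac\delta d\sum_i\alpha_i(x_i+r)$ with $\alpha\in\{\pm1\}^d$, whose integrals take only $d+1$ values. An exponentially large packing therefore cannot have separated integrals; in \cite[Section~4.2]{abh} an absolute value is moved inside a sum. On these affine functions, averaging $T$ queries at the origin has error at most $2^dr^d\sigma/\sqrt T$, which for $\sigma=r$ and large $d$ is below the stated bound. On the class of all functions the bound is true but empty, because the error is infinite.

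To our knowledge, other work does not provide such a factor either. Bakhvalov \cite{bakhvalov} found the noiseless randomized rates in fixed dimension. Plaskota \cite{plaskota} and Cai, Lam and Scarlett \cite{cls} showed that, on Sobolev and Mat\'ern balls, the noisy error is of the order of the noiseless error plus $\sigma/\sqrt T$, with $d$ treated as a constant. Without noise, the dependence on $d$ for $C^k$ balls is determined for deterministic methods in \cite{hnuw}, and randomized upper bounds are given in \cite{krieg,novak}. These classes bound the function itself. If $|f|\le\sigma$, plain Monte Carlo has error $O(2^dr^d\sigma/\sqrt T)$, so no extra factor can occur. The class on which \cite{abh} analyzes Gaussian Quadrature bounds only the fourth derivatives, and we show that it behaves differently.

Our results are as follows. First, we prove a lower bound on that class with the factor $d/\log d$, for budgets up to $2.003^d$. This exceeds the $2^d$ queries needed for a finite error by an exponential factor. Second, we add a randomized correction to Gaussian Quadrature. The resulting method matches the lower bound up to a constant when $\sigma\ge d^aKr^4$, and up to $O(\log d)$ when $\sigma\ge Kr^4$. It follows that the additive description of \cite{plaskota,cls} fails on this class by a factor of order $d/\log d$. The same proofs treat bounded second derivatives, where polynomial budgets are covered too.

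The proofs borrow several ideas. Building a fooling function from the projection onto the span of tensor product vectors, and bounding its integral through an entropy, is the noiseless deterministic argument of Sengelen Sevim \cite{sevim} and Novak and Sengelen Sevim \cite{ns}. It is related to the Schur product technique \cite{vybiral,hknv}. Our threshold on $T$ is a Holevo information \cite{holevo}, and the count that leads to it follows the converse for channel resolvability \cite{hv}. The use of entropy as a nearly linear function was suggested by Ribe's construction \cite{ribe}. The new step is to apply the projections at order $d$ scales simultaneously, and to hide the remainder partly in a smooth Gaussian prior and partly in the oracle noise.

\section{Preliminaries}

This section fixes the model and the notation. Let $R=[-r,r]^d$ and $k\in\{2,4\}$, and define
\[
\F_k(K)=\{f\in C^k(R): |\partial_i^kf(x)|\le K\text{ for all $i\le d$ and $x\in R$}\},\qquad \kappa=Kr^k .
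\]
The class considered in \cite{abh} is $\F_4(K)$. A zero-order stochastic oracle $\phi$ answers a query $x\in R$, using fresh randomness, with a value of mean $f(x)$ and variance at most $\sigma^2$. The Gaussian oracle $\phi_\sigma$ adds independent $\mathcal N(0,\sigma^2)$ noise to $f(x)$.

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

\subsection{Minimax Error}

A method chooses at most $T$ query points and returns an estimate $\hat I$. It may be randomized and adaptive, it may know $d,r,K,\sigma$, and its decisions are measurable functions of its random seed and the answers received. The minimax error is
\[
\epsilon_T^*(\F,\phi)=\inf_{\text{methods}}\ \sup_{f\in\F}\ \E\left|\hat I-\int_Rf(x)\,dx\right| .
\]

In all proofs we replace $f$ by $x\mapsto f(rx)$ on $D=[-1,1]^d$, so that the constraint reads $|\partial_i^kf|\le\kappa$. We call such functions \emph{admissible}. The target becomes $I(f)=\int f\,d\mu$, where $\mu$ is the uniform probability measure on $D$, and its minimax error is $e^*=\epsilon_T^*/(2^dr^d)$. Let $\Q$ be the space of polynomials of degree less than $k$ in each variable. Adding an element of $\Q$ does not affect admissibility.

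\subsection{Gaussian Quadrature}

We call a probability measure on $[-1,1]$ \emph{exact} if its moments of degree less than $k$ equal those of the uniform distribution. The Gauss rule is exact. It is the point mass at $0$ for $k=2$, and the uniform distribution on $\{\pm1/\sqrt3\}$ for $k=4$. We write $G(f)$ for the average of $f$ over the $(k/2)^d$ nodes of the product Gauss rule.

\section{Main Results}

We begin with the lower bound, which is the main result. Put
\[
B_2=1.21,\qquad B_4=2.003 .
\]

\begin{theorem}\label{thm:lower}
There are universal constants $c,d_0>0$ such that, for $k\in\{2,4\}$, all $d\ge1$, all $r,K,\sigma>0$ and all $1\le T\le B_k^d$,
\begin{equation}\label{eq:lower}
\epsilon_T^*(\F_k(K),\phi_\sigma)\ge c\,2^dr^d\left(\frac{\sigma}{\sqrt T}+\min\left\{d\kappa,\ \frac{d\sigma}{\sqrt T\,\log(2+d\sigma/\kappa)}\right\}\right).
\end{equation}
If $d\ge d_0$, the error is also at least $c\,2^dr^d\kappa\sqrt{d/(T\log 2d)}$, however small $\sigma$ is.
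\end{theorem}

The right side of \eqref{eq:lower} increases with $\sigma$ and with $\kappa$. Under the noise condition $\sigma\ge r/2$ of \cite{abh}, and for $\kappa\ge r$, it gives
\[
\epsilon_T^*(\F_k(K),\phi_\sigma)\ge c\,2^dr^{d+1}\frac{d}{\sqrt T\log 2d}\qquad(T\le B_k^d).
\]
This exceeds the bound stated there by a factor of order $\sqrt d/\log 2d$. For $0<\kappa<r$ the same inequality holds with a constant depending on $\kappa/r$.

Next we give the upper bound. The method spends half of its budget on Gaussian Quadrature and half on estimating the bias of that rule. It is linear and nonadaptive.

\begin{theorem}\label{thm:upper}
Let $K>0$, $\sigma\ge0$ and $T\ge2(k/2)^d$. For every oracle $\phi$ with variance at most $\sigma^2$,
\[
\epsilon_T^*(\F_k(K),\phi)\le C\,2^dr^d\left(\frac{\sigma}{\sqrt T}+\min\left\{d\kappa,\ \frac{d(\sigma+\kappa)}{\sqrt T\,\log(2+\sigma/\kappa)}\right\}\right).
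\]
\end{theorem}

Theorem~\ref{thm:upper} rests on two lemmas, and all three are proved in Appendix~\ref{app:upper}. The first compares product rules.

\begin{lemma}\label{lem:product}
Let $\nu,\nu'$ be product probability measures on $D$. Suppose that their factors agree outside a set $J$ of coordinates and are exact in $J$. Then $|\int f\,d\nu-\int f\,d\nu'|\le|J|\kappa$ for every admissible $f$. In particular, $|I(f)-G(f)|\le d\kappa$.
\end{lemma}

The second estimates the bias by changing $b$ coordinates at a time. Larger blocks amplify the noise less but cost exponentially more queries, and this balance produces the logarithm.

\begin{lemma}\label{lem:block}
For each $b\in\{1,\dots,d\}$ there is a nonadaptive linear estimator $Y$ using $2\cdot6^b$ queries such that, for every admissible $f$,
\[
\E Y=I(f)-G(f),\qquad \E Y^2\le4d^2\left(\kappa^2+\frac{2\sigma^2}{b^26^b}\right).
\]
\end{lemma}

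Together, the two theorems determine the minimax error.

\begin{corollary}\label{cor}
Fix $a>0$. Let $K>0$, $\sigma\ge d^a\kappa$ and $2(k/2)^d\le T\le B_k^d$. With constants depending only on $a$,
\[
\epsilon_T^*(\F_k(K),\phi_\sigma)\asymp 2^dr^d\left(\frac{\sigma}{\sqrt T}+\min\left\{d\kappa,\ \frac{d\sigma}{\sqrt T\,\log(2+\sigma/\kappa)}\right\}\right).
\]
For $k=4$ this simplifies to
\[
\epsilon_T^*(\F_4(K),\phi_\sigma)\asymp\frac{2^dr^d\sigma}{\sqrt T}\left(1+\frac d{\log(2+\sigma/\kappa)}\right).
\]
If only $\sigma\ge\kappa$ is assumed, both formulas hold up to a factor $O(\log2d)$.
\end{corollary}

\begin{proof}
Let $y=\log(2+\sigma/\kappa)\ge1$. Then $\log(2+d\sigma/\kappa)\le y+\log d$. This is at most $(1+\log d)y$, and at most $(1+1/a)y$ when $\sigma\ge d^a\kappa$. It remains to remove the minimum for $k=4$. If $\sigma/\kappa\le\sqrt T$, its second entry is the smaller one. Otherwise $\sigma/\kappa>2^{d/2}$, so $d/y\le C$ and both formulas are of order $2^dr^d\sigma/\sqrt T$.
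\end{proof}

Finally, we record what happens outside the range of Theorem~\ref{thm:lower}. These facts follow from standard arguments, given in Appendix~\ref{app:limits}, and we claim no novelty for them. Part~(b) is the Gaussian Quadrature bound of \cite{abh}, and part~(c) uses control variates as in \cite{bakhvalov,cls}.

\begin{theorem}\label{thm:limits}
Let $K\ge0$ and $\sigma>0$, and let $\phi$ have variance at most $\sigma^2$.
\begin{enumerate}
\item[(a)] If $T<2^d$, then $\epsilon_T^*(\F_4(K),\phi_\sigma)=\infty$.
\item[(b)] If $T\ge(k/2)^d$, then $\epsilon_T^*(\F_k(0),\phi)\le C\,2^dr^d\sigma/\sqrt T$.
\item[(c)] If $T\ge2k^d$, then $\epsilon_T^*(\F_k(K),\phi)\le C\,2^dr^d(\sigma+d\kappa T^{-k/d})/\sqrt T$.
\end{enumerate}
\end{theorem}

By part~(c), no lower bound with a growing factor in front of $2^dr^d\sigma/\sqrt T$ can hold on these classes for all $T$.

The case $\kappa=\sigma/d$ shows that the two sources of error interact. Take $T$ as in Corollary~\ref{cor}. Without noise, the error is $O(2^dr^d\sigma/\sqrt T)$ by Theorem~\ref{thm:upper}. With noise but with $K=0$, it obeys the same bound by part~(b). With both present, it is of order $(d/\log d)\,2^dr^d\sigma/\sqrt T$.

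\section{Proof of Theorem \ref{thm:lower}: The Lower Bound}

We place a Gaussian prior on the integrand. For any $T$ query points we then construct a function $u$ that is small at those points, is cheap under the prior, and has integral of order $d$. The existence of $u$ keeps the posterior variance of the integral large. The three lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Reducing to Fixed Query Points}

The following form of a standard Bayesian argument (see \cite{plaskota}) handles adaptivity and randomization. The vector $w$ may depend on the query points, but $\Psi$ may not.

\begin{lemma}\label{lem:bayes}
Let $\Psi:D\to\R^N$ be smooth, let $f_w=\langle w,\Psi\rangle$, and let $Z$ be a standard Gaussian vector in $\R^N$. Suppose that $f_Z$ is admissible with probability at least $3/4$. Let $\tau>0$, and suppose that for all $x_1,\dots,x_T\in D$ there is $w\ne0$ with
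\[
I(f_w)^2\ge\tau^2\Big(|w|^2+\sigma^{-2}\sum_{t=1}^Tf_w(x_t)^2\Big).
\]
Then $e^*\ge\tau/8$ for the oracle $\phi_\sigma$.
\end{lemma}

Taking $N=1$ and $\Psi\equiv\sigma$ gives $e^*\ge\sigma/(8\sqrt{T+1})$. This is the first term of \eqref{eq:lower}. It also gives all of \eqref{eq:lower} for $d<d_0$, after decreasing $c$. From now on $d\ge d_0$, where $d_0$ is a sufficiently large universal constant.

\subsection{Defining a Polynomial Partition of Unity}

The construction starts in one dimension.

\begin{lemma}\label{lem:onedim}
There are smooth, nowhere vanishing maps $v_+,v_-:[-1,1]\to\R^{k/2}$ with the following properties.
\begin{enumerate}
\item[(i)] The entries of $M_\pm=v_\pm v_\pm^\top$ are polynomials of degree less than $k$.
\item[(ii)] The functions $p_\pm=|v_\pm|^2$ satisfy $p_++p_-=1$.
\item[(iii)] The eigenvalues $\lambda_1,\dots,\lambda_k$ of the two matrices $\frac12\int_{-1}^1M_\pm$ are positive and sum to one, and
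\[
S=-\sum_j\lambda_j\log\lambda_j,\qquad H=-\frac12\int_{-1}^1(p_+\log p_++p_-\log p_-)
\]
satisfy $S-H>\log B_k$.
\end{enumerate}
\end{lemma}

Fix these maps. For $\eta\in\{+,-\}^d$ and $x=(x(1),\dots,x(d))\in D$, put
\[
v_\eta(x)=\bigotimes_{i=1}^dv_{\eta_i}(x(i)),\qquad M_\eta=v_\eta v_\eta^\top,\qquad p_\eta=|v_\eta|^2,\qquad s_\eta=-\log p_\eta .
\]
The entries of $M_\eta$ lie in $\Q$. Moreover $\tr M_\eta=|M_\eta|=p_\eta$ and $\sum_\eta p_\eta=1$. We will use the set of scales
\[
\Lambda=\mathbb Z\cap[d(H+\beta),\,d(H+2\beta)],\qquad\text{where }\beta=\tfrac14(S-H-\log B_k)>0 .
\]
Since $\beta\le\frac14\log4$ and $d\ge d_0$, we have $\beta d/2\le|\Lambda|\le d$.

\subsection{Defining the Prior}

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\ell\in\mathbb Z$ let $z_{\ell,\eta}=\zeta(s_\eta-\ell)$. Let $b\ge0$ be an integer, to be chosen at the end, and define
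\[
h=\sum_{\ell\in\Lambda}\sum_\eta(1-z_{\ell,\eta})\,p_\eta,
\qquad
\Phi=\Big(e^{(\ell+b)/2}\,z_{\ell+b,\eta}\,M_\eta\Big)_{\ell\in\Lambda,\ \eta\in\{+,-\}^d}.
\]
We regard the list of matrices $\Phi(x)$ as a single Euclidean vector. Although $h$ sums order $d$ scales, its $k$th derivatives stay bounded.

\begin{lemma}\label{lem:derivatives}
Let $Z'$ be a standard Gaussian vector of the same dimension as $\Phi$. With a constant independent of $d$ and $b$,
\[
\max_i\sup_{x\in D}|\partial_i^kh(x)|\le C,\qquad
\E\max_i\sup_{x\in D}|\langle Z',\partial_i^k\Phi(x)\rangle|\le C\sqrt{d\log2d}.
\]
\end{lemma}

Let $\mathbf e$ be a vector listing an $L^2(\mu)$-orthonormal basis of $\Q$, and set
\begin{equation}\label{eq:prior}
\Psi=\left(c_0\kappa\,h,\ \ \frac{c_0\kappa}{\sqrt{d\log2d}}\,\Phi,\ \ d\kappa\,\mathbf e\right).
\end{equation}
Since $\partial_i^k\mathbf e=0$, Lemma~\ref{lem:derivatives} gives $\E\max_i\sup_x|\partial_i^kf_Z(x)|\le Cc_0\kappa$. Choose the universal constant $c_0>0$ so that this is at most $\kappa/4$. By Markov's inequality, $f_Z$ is admissible with probability at least $3/4$.

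\subsection{Constructing a Fooling Function}

Fix $x_1,\dots,x_T\in D$. Let $\Pi_{\ell,\eta}$ be the orthogonal projection onto
\[
\operatorname{span}\{v_\eta(x_t):\ 1\le t\le T,\ s_\eta(x_t)<\ell+1\}.
\]
Its rank is at most the number of indices $t$ that appear. For real $s$, the sum of $e^{-\ell}$ over integers $\ell>s-1$ is at most $e^{1-s}/(1-e^{-1})\le5e^{-s}$. Therefore
\begin{equation}\label{eq:rank}
\sum_{\ell\in\Lambda}\sum_\eta e^{-\ell}\tr\Pi_{\ell,\eta}\le5\sum_{t=1}^T\sum_\eta p_\eta(x_t)=5T .
\end{equation}
Put $q_{\ell,\eta}=\tr(\Pi_{\ell,\eta}M_\eta)=|\Pi_{\ell,\eta}v_\eta|^2$. Then $q_{\ell,\eta}\in\Q$ and $0\le q_{\ell,\eta}\le p_\eta$. Define
\[
q=\sum_{\ell\in\Lambda}\sum_\eta q_{\ell,\eta},\qquad
W=\big(e^{-(\ell+b)/2}\Pi_{\ell,\eta}\big)_{\ell\in\Lambda,\,\eta},\qquad
u=h+\langle W,\Phi\rangle-q .
\]
Since $|\Pi|^2=\tr\Pi$ for an orthogonal projection, \eqref{eq:rank} and the definitions give
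\begin{equation}\label{eq:cost}
|W|^2\le5Te^{-b},\qquad 0\le q\le d,\qquad
\langle W,\Phi\rangle=\sum_{\ell\in\Lambda}\sum_\eta z_{\ell+b,\eta}\,q_{\ell,\eta}\ge0 .
\end{equation}

\subsection{Upper Bounding the Values at the Query Points}

If $z_{\ell,\eta}(x_t)\ne1$, then $s_\eta(x_t)<\ell+1$. In that case $v_\eta(x_t)$ is in the range of $\Pi_{\ell,\eta}$, so $q_{\ell,\eta}(x_t)=p_\eta(x_t)$. Hence $(1-z_{\ell,\eta})p_\eta=(1-z_{\ell,\eta})q_{\ell,\eta}$ at every query point, and
\[
u(x_t)=-\sum_\eta\sum_{\ell\in\Lambda}\big(z_{\ell,\eta}(x_t)-z_{\ell+b,\eta}(x_t)\big)\,q_{\ell,\eta}(x_t).
\]
The differences $z_{\ell,\eta}-z_{\ell+b,\eta}$ are nonnegative, and their sum over all $\ell\in\mathbb Z$ telescopes to $b$. Using $q_{\ell,\eta}\le p_\eta$ and $\sum_\eta p_\eta=1$, we obtain
\begin{equation}\label{eq:small}
|u(x_t)|\le b\qquad(1\le t\le T).
\end{equation}

\subsection{Lower Bounding the Integral}

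We show that each scale $\ell\in\Lambda$ contributes at least $1/2$ to $I(h-q)$.

Draw $X$ from $\mu$, and then draw $\eta$ with probability $p_\eta(X)$. The pairs $(X(i),\eta_i)$ are independent and identically distributed. So $s_\eta(X)$ is a sum of $d$ independent bounded variables of mean $H$. Since $\ell\ge d(H+\beta)$, Chebyshev's inequality gives
\begin{equation}\label{eq:hmass}
\sum_\eta I\big((1-z_{\ell,\eta})p_\eta\big)\ge\mathbf P[s_\eta(X)\le\ell]\ge1-C/d .
\end{equation}

Next let $\bar M_\eta=\int M_\eta\,d\mu$, which is a tensor product of the matrices in Lemma~\ref{lem:onedim}(iii). As $\eta$ varies, the eigenvalues of $\bar M_\eta$ run through all products $\lambda_{j_1}\cdots\lambda_{j_d}$. These are the probabilities of the outcomes of $d$ independent draws from $(\lambda_j)$. By Chebyshev's inequality, those larger than $e^{-d(S-\beta)}$ sum to at most $C/d$.

In an eigenbasis of $\bar M_\eta$, the diagonal entries of $\Pi_{\ell,\eta}$ lie in $[0,1]$ and sum to $\tr\Pi_{\ell,\eta}$. Treating large and small eigenvalues separately, we get
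\begin{equation}\label{eq:qmass}
\sum_\eta I(q_{\ell,\eta})=\sum_\eta\tr(\Pi_{\ell,\eta}\bar M_\eta)
\le\frac Cd+e^{-d(S-\beta)}\sum_\eta\tr\Pi_{\ell,\eta}
\le\frac Cd+5e^{-\beta d}.
\end{equation}
The last step uses $\sum_\eta\tr\Pi_{\ell,\eta}\le5Te^\ell$, from \eqref{eq:rank}, and $Te^\ell\le B_k^de^{d(H+2\beta)}=e^{d(S-2\beta)}$. This is the only place where the restriction on $T$ is needed.

For $d\ge d_0$, the difference of \eqref{eq:hmass} and \eqref{eq:qmass} is at least $1/2$. As $\langle W,\Phi\rangle\ge0$,
\begin{equation}\label{eq:large}
I(u)\ge|\Lambda|/2\ge\beta d/4 .
\end{equation}

\subsection{Completing the Proof of Theorem \ref{thm:lower}}

Let $\hat q$ be the coefficient vector of $q$ in the basis $\mathbf e$, so that $|\hat q|=\|q\|_{L^2(\mu)}\le d$. By \eqref{eq:prior}, $u=f_w$ for
\[
w=\left(\frac1{c_0\kappa},\ \ \frac{\sqrt{d\log2d}}{c_0\kappa}\,W,\ \ -\frac{\hat q}{d\kappa}\right).
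\]
The bounds \eqref{eq:cost}, \eqref{eq:small} and \eqref{eq:large} do not depend on the query points. Lemma~\ref{lem:bayes} therefore yields, for every integer $b\ge0$,
\[
e^*\ge c\,d\left(\frac1\kappa+\frac{e^{-b/2}\sqrt{Td\log2d}}{\kappa}+\frac{b\sqrt T}{\sigma}\right)^{-1}.
\]
Take $b=\lceil2\log(2+d\sigma/\kappa)\rceil$. Since $\log2d\le d$, the middle term is at most $\sqrt T/\sigma$. Since $1\le b\le4\log(2+d\sigma/\kappa)$, we obtain the second term of \eqref{eq:lower}. Taking $b=0$ instead gives $e^*\ge c\kappa\sqrt{d/(T\log2d)}$, which is the last assertion of the theorem. \qed

\section{Concluding Remarks}

Two questions remain open. The first is where the dimension factor disappears. For $k=4$ we place this between $2.003^d$ and $2\cdot4^d$ queries, and for $k=2$ between $1.21^d$ and $2\cdot2^d$. The margin in Lemma~\ref{lem:onedim} is thin for $k=4$, so our constants are poor and the result describes the order of growth in $d$. The second question concerns small noise. Our bounds differ by a factor of order $\log d$ when $\sigma\asymp\kappa$, and of order $\sqrt{d\log d}$ as $\sigma\to0$. The lower bound loses these factors when the Gaussian prior is scaled down to satisfy the derivative constraint everywhere.

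\begin{thebibliography}{99}
\bibitem{abh} D.~Q. Adams, A.~Barik and J.~Honorio. Information-theoretic bounds for integral estimation. arXiv:2102.10199, 2021.
\bibitem{bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31:502--516, 2015. Russian original, 1959.
\bibitem{cls} X.~Cai, C.~T. Lam and J.~Scarlett. On average-case error bounds for kernel-based Bayesian quadrature. arXiv:2202.10615.
\bibitem{haber} S.~Haber. Stochastic quadrature formulas. \emph{Math. Comp.} 23:751--764, 1969.
\bibitem{hv} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39:752--772, 1993.
\bibitem{hknv} A.~Hinrichs, D.~Krieg, E.~Novak and J.~Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{J. Complexity} 65:101544, 2021.
\bibitem{hnuw} A.~Hinrichs, E.~Novak, M.~Ullrich and H.~Wo\'zniakowski. Product rules are optimal for numerical integration in classical smoothness spaces. arXiv:1604.00261.
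\bibitem{holevo} A.~S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \emph{Probl. Inform. Transm.} 9:177--183, 1973.
\bibitem{krieg} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. arXiv:1705.04567.
\bibitem{novak} E.~Novak. Optimal algorithms for numerical integration: recent results and open problems. arXiv:2307.06787.
\bibitem{ns} E.~Novak and E.~Sengelen Sevim. Optimal quadrature and the curse of dimensionality for a Veronese class. arXiv:2611.21004, 2026.
\bibitem{plaskota} L.~Plaskota. \emph{Noisy Information and Computational Complexity}. Cambridge University Press, 1996.
\bibitem{ribe} M.~Ribe. Examples for the nonlocally convex three space problem. \emph{Proc. Amer. Math. Soc.} 73:351--355, 1979.
\bibitem{sevim} E.~Sengelen Sevim. The curse of dimensionality for integration of infinitely differentiable functions. \emph{J. Complexity} 97:102074, 2026.
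\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{vybiral} J.~Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.} 368:107140, 2020.
\end{thebibliography}

\appendix

\section{Proofs of the Lemmas for Theorem \ref{thm:lower}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:bayes}}

\begin{proof}
We may assume that the method makes exactly $T$ queries. Run it on $f_Z$ and condition on its seed, so that $x_t$ is a function of the earlier answers $y_1,\dots,y_{t-1}$. The joint density of $Z$ and the answers is proportional to
\[
\exp\Big(-\frac{|z|^2}2-\frac1{2\sigma^2}\sum_t\big(y_t-\langle z,\Psi(x_t)\rangle\big)^2\Big).
\]
Given the answers, the points $x_t$ are fixed, and $Z$ is Gaussian with covariance $\Gamma^{-1}$, where
\[
\Gamma=\mathrm{Id}+\sigma^{-2}\sum_t\Psi(x_t)\Psi(x_t)^\top .
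\]
Let $m=\int\Psi\,d\mu$. Then $I(f_Z)=\langle Z,m\rangle$ is conditionally Gaussian. By the Cauchy--Schwarz inequality and the hypothesis, its variance satisfies
\[
m^\top\Gamma^{-1}m\ge\frac{\langle w,m\rangle^2}{w^\top\Gamma w}\ge\tau^2 .
\]
Its conditional density is thus at most $1/(\tau\sqrt{2\pi})$, so it lies within $\tau/2$ of the estimate with probability less than $1/2$. Hence, with probability at least $1/4$, the function $f_Z$ is admissible and the error is at least $\tau/2$. The largest expected error over admissible functions is therefore at least $\tau/8$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:onedim}}

\begin{proof}
We first give continuous maps that satisfy (i)--(iii) and are smooth and nonzero on $(-1,1)$. In both cases $v_-(x)=v_+(-x)$, so that $H=-\int_{-1}^1p_+\log p_+$.

For $k=2$, take $v_+(x)=\sqrt{(1+x)/2}$. Properties (i) and (ii) are clear, $\lambda_1=\lambda_2=1/2$, and $H=1/2$. Thus $S-H=\log2-1/2>0.193>\log1.21$.

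For $k=4$, take
\[
v_+(x)=\sqrt{\frac{1+x}2}\begin{pmatrix}x\\1-x\end{pmatrix}.
\]
The entries of $M_+$ are cubic, and $p_+(x)=\frac12-\frac x2+x^3$, so (i) and (ii) hold. Direct integration gives $\frac12\int_{-1}^1M_\pm=\operatorname{diag}(1/6,1/3)$. Hence
\[
S=\log3+\tfrac13\log2=1.329661\ldots
\]
To compute $H$, write $p_+=(1+x)g$ with $g=x^2-x+\frac12$. The antiderivative of $p_+$ that vanishes at $-1$ is $F=(x^4-x^2+2x+2)/4$. Polynomial division gives
\[
\frac{Fp_+'}{p_+}=\frac{3x^3-2x}4+\frac98+\frac{11}{16}\,\frac{g'}g-\frac1{8g}.
\]
We integrate by parts. The boundary terms vanish because $p_+(1)=1$ and $F\log p_+\to0$ at $-1$. So
\[
H=\int_{-1}^1\frac{Fp_+'}{p_+}=\frac94-\frac{11}{16}\log5-\frac{\arctan1+\arctan3}4=0.634900\ldots
\]
Therefore $S-H>0.69475$, while $\log2.003<\log 2+0.0015<0.69465$.

Finally, replace $v_\pm(x)$ by $v_\pm(\theta x)$ with $0<\theta<1$. The new maps are smooth and nonzero on all of $[-1,1]$, and (i) and (ii) are preserved. The quantities $\lambda_j$, $S$ and $H$ are continuous in $\theta$ at $\theta=1$, so (iii) holds for some fixed $\theta<1$.
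\end{proof}

\subsection{Proof of Lemma \ref{lem:derivatives}}

\begin{proof}
The one-dimensional functions $p_\pm$ are bounded below by a positive constant. A derivative $\partial^\alpha$ of total order at most $k+1$ affects at most $k+1$ tensor factors, and the Frobenius norm is multiplicative on tensor products. For such $\alpha$ we therefore have
\[
|\partial^\alpha M_\eta|\le Cp_\eta,\qquad|\partial^\alpha p_\eta|\le Cp_\eta .
\]
If also $\alpha\ne0$, then $|\partial^\alpha s_\eta|\le C$, because $s_\eta$ is a sum of smooth functions of one coordinate each. The chain rule then gives
\[
|\partial^\alpha z_{\ell,\eta}|\le C\,\mathbf 1[\ell\le s_\eta\le\ell+1]\qquad(\alpha\neq0).
\]

Expand $\partial_i^k\big((1-z_{\ell,\eta})p_\eta\big)$ by the Leibniz rule. The term with no derivative on $z_{\ell,\eta}$ vanishes, since $p_\eta\in\Q$. The remaining terms are bounded by $Cp_\eta\mathbf 1[\ell\le s_\eta\le\ell+1]$. For each $\eta$ and $x$, at most two values of $\ell$ contribute. Thus $|\partial_i^kh|\le C\sum_\eta p_\eta=C$.

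For $\Phi$, note that $z_{\ell+b,\eta}$ and its derivatives vanish unless $\ell+b\le s_\eta$. For every $\alpha$ of total order at most $k+1$, summing a geometric series gives
\[
|\partial^\alpha\Phi|^2\le C\sum_\eta p_\eta^2\sum_{\ell:\ \ell+b\le s_\eta}e^{\ell+b}\le C\sum_\eta p_\eta^2e^{s_\eta}=C .
\]
So the set $A=\{\pm\partial_i^k\Phi(x):i\le d,\ x\in D\}$ lies in a ball of radius $C$, and
\[
|\partial_i^k\Phi(x)-\partial_i^k\Phi(x')|\le Cd\,\|x-x'\|_\infty .
\]
The number $N(\varepsilon)$ of Euclidean balls of radius $\varepsilon$ needed to cover $A$ is therefore at most $2d(1+Cd/\varepsilon)^d$. Dudley's inequality \cite[Section~8.1]{vershynin} states that
\[
\E\sup_{a\in A}\langle Z',a\rangle\le C\int_0^{\operatorname{diam}A}\sqrt{\log N(\varepsilon)}\,d\varepsilon,
\]
and the right side is at most $C\sqrt{d\log2d}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}: Corrected Gaussian Quadrature}\label{app:upper}

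\subsection{Proof of Lemma \ref{lem:product}}

\begin{proof}
Change the factors in $J$ one at a time. With the other coordinates fixed, $f$ differs from its Taylor polynomial of degree $k-1$ at $0$ by at most $\kappa/k!\le\kappa/2$. Two exact measures agree on that polynomial, so each change alters the integral by at most $\kappa$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}

\begin{proof}
We use a stochastic quadrature formula in the sense of Haber \cite{haber}. Let $\omega$ be uniform on the unit sphere of $\R^3$, and give weight $1/6$ to each of $\pm\omega_1,\pm\omega_2,\pm\omega_3$. This six-point rule is always exact, since its odd moments vanish and its second moment is $1/3$. Each $\omega_j$ is uniform on $[-1,1]$ by Archimedes' theorem, so the mean of the rule is the uniform distribution.

Split the coordinates into $L=\lceil d/b\rceil\le2d/b$ blocks $J_1,\dots,J_L$ of size at most $b$. Let $\nu_j$ be the product measure that is uniform on the first $j$ blocks and is the Gauss rule on the others. Then $\int f\,d\nu_0=G(f)$ and $\nu_L=\mu$.

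Draw $j$ uniformly from $\{1,\dots,L\}$. Draw the coordinates outside $J_j$ from the common marginal of $\nu_{j-1}$ and $\nu_j$, and freeze them. On $J_j$, let $\rho^+$ be a product of independent six-point rules, and let $\rho^-$ be the product Gauss rule. Together with the frozen coordinates, each is an equal-weight rule on $D$. Its number of nodes divides $6^b$, so by repetition it can be written as a list of $6^b$ points. Query every entry of both lists, and let $Y$ be $L$ times the first average minus $L$ times the second.

Given $j$, the means of $\rho^+$ and $\rho^-$ are $\nu_j$ and $\nu_{j-1}$. Hence
\[
\E Y=\sum_{j=1}^L\Big(\int f\,d\nu_j-\int f\,d\nu_{j-1}\Big)=I(f)-G(f).
\]
Given $j$ and the two lists, $Y/L$ has variance at most $2\sigma^2/6^b$. Its mean is at most $b\kappa$ in absolute value, by Lemma~\ref{lem:product}. So $\E Y^2\le L^2(b^2\kappa^2+2\sigma^2/6^b)$, which gives the claim.
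\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Query each Gauss node $\lfloor T/(2(k/2)^d)\rfloor$ times, and let $\hat G$ be the average of the answers. This takes between $T/4$ and $T/2$ queries, so $\E|\hat G-G(f)|\le2\sigma/\sqrt T$. By Lemma~\ref{lem:product}, returning $\hat G$ gives
\begin{equation}\label{eq:plain}
e^*\le\frac{2\sigma}{\sqrt T}+d\kappa .
\end{equation}

Let $b\in\{1,\dots,d\}$. If $T\ge4\cdot6^b$, add to $\hat G$ the average of $n=\lfloor T/(4\cdot6^b)\rfloor$ independent copies of $Y$. These take at most $T/2$ queries, and $n\ge T/(8\cdot6^b)$. By Lemma~\ref{lem:block},
\begin{equation}\label{eq:corrected}
e^*\le\frac{2\sigma}{\sqrt T}+\frac{8d}{\sqrt T}\Big(6^{b/2}\kappa+\frac\sigma b\Big).
\end{equation}
If $T<4\cdot6^b$, then \eqref{eq:corrected} follows from \eqref{eq:plain}.

Now put $y=\log(2+\sigma/\kappa)$ and $b=\min\{d,\lceil y/2\rceil\}$. Since $\sqrt6\le e$ and $y\le e^{y/2}$,
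\[
6^{b/2}\kappa\le e^{1+y/2}\kappa\le\frac{e(2\kappa+\sigma)}y,\qquad
\frac{d\sigma}b\le\sigma+\frac{2d\sigma}y .
\]
Substituting these bounds into \eqref{eq:corrected} and taking the better of \eqref{eq:plain} and \eqref{eq:corrected} proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:limits}: Outside the Range of the Lower Bound}\label{app:limits}

\begin{proof}
(a) Apply Lemma~\ref{lem:bayes} with $k=4$ and $\Psi=\gamma\mathbf e$, where $\gamma>0$. Then $f_Z\in\Q$ is always admissible. The multilinear polynomials form a space of dimension $2^d>T$. So for any $T$ points there is a multilinear $g$ that vanishes at all of them and has $I(g^2)=1$. We have $g^2\in\Q$, and $\|g^2\|_{L^2(\mu)}\le C_d$ for a constant depending only on $d$, by compactness. Taking $f_w=g^2$ gives $e^*\ge\gamma/(8C_d)$. Now let $\gamma\to\infty$.

(b) Here $G(f)=I(f)$ by Lemma~\ref{lem:product}. Query each Gauss node $\lfloor T/(k/2)^d\rfloor$ times and average. This uses at least $T/2$ answers, so $e^*\le\sigma\sqrt{2/T}$.

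(c) Let $m=\lfloor(T/2)^{1/d}/k\rfloor\ge1$. Then $(km)^d\le T/2$ and $m\ge T^{1/d}/(4k)$. Cut $[-1,1]$ into $m$ equal intervals. Let $P$ interpolate on each interval by a polynomial of degree less than $k$ at the $k$ Gauss--Legendre nodes of that interval. Let $\nu$ be the corresponding composite quadrature rule, normalized to be a probability measure.

Since $\nu$ integrates degree $2k-1$ exactly on each interval, the cardinal functions of $P$ are orthogonal under the uniform distribution, and their squared norms are the weights of $\nu$. In particular, the $L^2$ norm of $Pg$ equals $\|g\|_{L^2(\nu)}$. Write $P_i$ for $P$ acting on coordinate $i$. The interpolation remainder gives $\|f-P_if\|_\infty\le(2/m)^k\kappa$. Applying the norm identity in the first $i-1$ coordinates, we get
\[
\|f-P_1\cdots P_df\|_{L^2(\mu)}\le\sum_{i=1}^d\|P_1\cdots P_{i-1}(f-P_if)\|_{L^2(\mu)}\le d\,(2/m)^k\kappa .
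\]

Query each of the $(km)^d$ grid points once, and let $\hat f$ be the tensor interpolant of the answers. By orthogonality, $\E\|\hat f-P_1\cdots P_df\|_{L^2(\mu)}^2\le\sigma^2$. Then query $\lceil T/2\rceil$ independent uniform points $X_t$, with answers $y_t$, and return $I(\hat f)$ plus the average of $y_t-\hat f(X_t)$. Given $\hat f$, this estimate is unbiased. Its mean squared error is at most
\[
\frac2T\Big(\E\|f-\hat f\|_{L^2(\mu)}^2+\sigma^2\Big)\le\frac CT\big(\sigma+d\kappa T^{-k/d}\big)^2 . \qedhere
\]
\end{proof}

\end{document}
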